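# Escaping saddle points without a continuous Hessian: stochastic smoothing algorithms on compact manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing methods minimize Moreau envelopes and squared distances. These have Lipschitz gradients but discontinuous Hessians, so the usual theory of efficient saddle escape does not apply to them. We show that continuity of the Hessian is unnecessary. If a function with $L$-Lipschitz gradient has curvature at most $-\gamma$ in one direction throughout a ball of radius $r$, it can be decreased by $\tilde\Omega(\gamma r^2)$ using $\tilde{\mathcal O}((L/\gamma)^{9/2})$ first-order oracle calls, with only polylogarithmic dependence on the dimension. We apply this to stochastic composite optimization on a compact manifold. For a Lipschitz nonsmooth term, we exclude such saddles at the first-order cost $\tilde{\mathcal O}(\epsilon^{-3})$. For an indicator function, we show that the global error bound used in earlier work holds only when the constraint is redundant. We replace it by a second-order error bound, under which an $\epsilon$-stationary point is found from any start with $\tilde{\mathcal O}(\epsilon^{-3})$ samples.

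## 1. Introduction

We study the problem
$$\min_{x\in\mathcal M}\ F(x):=\mathbb E[\tilde f(x,\xi)]+h(c(x)).\tag{1.1}$$
Here $\mathcal M\subset\mathbb R^n$ is a compact $d$-dimensional submanifold without boundary, $c:\mathbb R^n\to\mathbb R^m$ is smooth, and $h$ is convex with a computable proximal map. Write $f=\mathbb E\tilde f(\cdot,\xi)$. Sparse PCA has this form. If $h$ is the indicator of a closed convex set $\mathcal C$, then (1.1) imposes the constraint $c(x)\in\mathcal C$.

Deng, Peng and Wu [9] smooth $h$ and track $\nabla f$ by recursive momentum [7]. For Lipschitz $h$ they reach an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-3})$ iterations; see [20] for later first-order work. For indicators they obtain $\tilde{\mathcal O}(\epsilon^{-\max\{\theta+2,2\theta\}})$ from an arbitrary start, assuming that $g:=\frac12\operatorname{dist}^2(c(\cdot),\mathcal C)$ satisfies
$$\|\operatorname{grad}g(x)\|\ge\zeta\operatorname{dist}^\theta(c(x),\mathcal C)\tag{1.2}$$
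at every $x\in\mathcal M$.

Condition (1.2) comes from problems on convex domains [15]. On a compact manifold it forces every point to be feasible, because $\operatorname{grad}g$ vanishes where $g$ is largest. A method with a global guarantee must therefore be able to leave infeasible critical points. The Lipschitz case raises a similar issue, since saddle points satisfy a first-order guarantee.

When the Hessian is Lipschitz, perturbed gradient descent leaves strict saddles at a cost polylogarithmic in $d$, both in Euclidean space [13] and on manifolds [5, 19]. Davis, Díaz and Drusvyatskiy [8] extend this to nonsmooth functions whose Moreau envelope has a Lipschitz Hessian near points of small gradient. Other results give asymptotic avoidance of active strict saddles [17]. However, the Hessians of $g$ and of the smoothed objective can jump at the saddle itself. Convolution restores a Lipschitz Hessian, but its constant, and hence the resulting complexity, grows polynomially in $d$.

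### 1.1. Contributions

- **Escape with only a Lipschitz gradient (Theorem 3.1).** We give an escape routine whose oracle complexity is polylogarithmic in $d$ and involves no modulus of continuity of the Hessian. To our knowledge this is the first such bound. The routine needs negative curvature that persists on a small ball. If negative curvature is only assumed pointwise, $\Omega(d/\log d)$ queries are necessary (Proposition 3.2).
- **Lipschitz $h$ (Theorem 3.3).** We find an $\epsilon$-stationary point that is not a saddle of the smoothed problem. For fixed saddle parameters the cost is $\tilde{\mathcal O}(\epsilon^{-3})$. No active manifold, strict complementarity or genericity is assumed.
- **Indicator $h$ (Theorem 3.8).** We obtain a guarantee from any start under a second-order error bound. For semialgebraic data this bound holds exactly when every infeasible critical point of $g$ is a saddle.

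**Table 1.** Comparison with earlier work.

| Method | Requirement | Leaves saddles | Explicit dependence on $d$ |
|---|---|---|---|
| Perturbed gradient [5, 13, 19] | Lipschitz Hessian | yes | polylogarithmic |
| Inexact proximal [8] | envelope has a Lipschitz Hessian near critical points | yes | polylogarithmic |
| Convolution, then perturbation | Lipschitz gradient | yes | polynomial |
| Smoothing [9] | $h$ Lipschitz, or $c(\mathcal M)\subset\mathcal C$ | no guarantee | none |
| **This paper** | Lipschitz gradient | yes | polylogarithmic |

The routine either descends or learns from a derivative sampled along the failed step. This pattern comes from first-order methods for Goldstein stationarity [6, 21]. The learning rule is matrix multiplicative weights with Gaussian sketches [1]. The new step is to couple the two through the heat equation, which turns the failure of a Gaussian perturbation into a bound on the learner's loss.

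### 1.2. Notations

$B_r$ is the closed ball of radius $r$ about the origin. For symmetric matrices, $\langle X,H\rangle=\operatorname{tr}(XH)$. A *density matrix* is a matrix $X\succeq0$ with $\operatorname{tr}X=1$. The letter $C$ denotes absolute constants, and $A$ is one sufficiently large absolute constant. The notation $\tilde{\mathcal O}$ hides powers of logarithms of all parameters, including $d$ and the inverse failure probability.

## 2. Preliminary

### 2.1. Riemannian optimization

The Riemannian gradient is $\operatorname{grad}\Phi(x)=\mathcal P_x\nabla\Phi(x)$, where $\mathcal P_x$ projects onto $T_x\mathcal M$. Fix a smooth retraction $\mathcal R$, so that $\mathcal R_x(0)=x$ and $D\mathcal R_x(0)=\mathrm{id}$. By compactness there are constants with $\|D\mathcal R_x\|\le\alpha$ and $\|D^2\mathcal R_x\|\le\beta$ on $B_1\subset T_x\mathcal M$ for all $x$.

We call $\Phi\circ\mathcal R_x$ a *pullback*. If $D\Phi$ is bounded by $G$ and is $L_0$-Lipschitz on $\mathcal M$, the chain rule shows that
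$$D(\Phi\circ\mathcal R_x)\ \text{ is }(\alpha^2L_0+\beta G)\text{-Lipschitz on }B_1.\tag{2.1}$$

### 2.2. Moreau envelope

The envelope $h_\mu(y)=\min_z\{h(z)+\|z-y\|^2/(2\mu)\}$ is convex. Its gradient is $\mu^{-1}$-Lipschitz and satisfies
$$\nabla h_\mu(y)=\mu^{-1}(y-\operatorname{prox}_{\mu h}y)\in\partial h(\operatorname{prox}_{\mu h}y).\tag{2.2}$$
If $h$ is $\ell_h$-Lipschitz, then $\|\nabla h_\mu\|\le\ell_h$. Put $F_\mu=f+h_\mu\circ c$. In the indicator case $F_\mu=f+g/\mu$.

### 2.3. Stationary points and saddle points

**Definition 2.1.** A point $x\in\mathcal M$ is *$\epsilon$-stationary* for (1.1) if there are $y$ and $z\in\partial h(y)$ with $\|\mathcal P_x(\nabla f(x)+Dc(x)^\top z)\|\le\epsilon$ and $\|c(x)-y\|\le\epsilon$.

This is the notion of [9], without the expectation. For the next definition, recall that a function with Lipschitz gradient has a Hessian almost everywhere.

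**Definition 2.2.** Let $0<r\le1$ and $\gamma>0$. A point $x$ is an *$(r,\gamma)$-saddle* of $\Phi$ if there is a density matrix $X_*$ on $T_x\mathcal M$ such that $\varphi=\Phi\circ\mathcal R_x$ satisfies
$$\langle X_*,\nabla^2\varphi(u)\rangle\le-\gamma\quad\text{for almost every }u\in B_r.\tag{2.3}$$
In Euclidean space we take $\mathcal R_x(u)=x+u$.

For $X_*=vv^\top$, this says that $\varphi$ is strongly concave along $v$ on the ball. Nothing is required of the other directions.

By the minimax theorem, $x$ is *not* an $(r,\gamma)$-saddle exactly when the closed convex hull of the essential range of $\nabla^2\varphi$ on $B_r$ contains a matrix $H\succ-\gamma I$. This is the second-order analogue of Goldstein stationarity, built on the generalized Hessian of [12], and we claim no novelty for the notion. If $\nabla^2\varphi$ is $L_2$-Lipschitz and $r\le\gamma/L_2$, it gives the usual condition $\nabla^2\varphi(0)\succeq-2\gamma I$.

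## 3. Smoothing algorithmic framework

**Assumption 1.** On $\mathcal M$, each $\nabla\tilde f(\cdot,\xi)$ is bounded by $L_f$ and is $\tilde L$-Lipschitz. The Jacobian $Dc$ is bounded by $L_c$ and is $L_{\nabla c}$-Lipschitz.

These samplewise bounds are stronger than the moment bounds in [9]. An *oracle call* evaluates one sample function and its gradient, or $h_\mu\circ c$ and its gradient, possibly composed with $\mathcal R_x$. Samples may be reused.

### 3.1. The escape routine

Let $\varphi=\mathbb E\varphi(\cdot,\xi)$ on $B_r\subset\mathbb R^d$, where each $\varphi(\cdot,\xi)$ has a Lipschitz gradient and
$$-\rho I\preceq\nabla^2\varphi(\cdot,\xi)\preceq LI\ \text{ a.e.},\qquad \varphi(\cdot,\xi)-\varphi\ \text{ is }\sigma\text{-Lipschitz}.\tag{3.1}$$
We take $0<\gamma\le\rho\le L$. A deterministic function with $L$-Lipschitz gradient has $\rho=L$ and $\sigma=0$.

Given a failure probability $p\le1/2$, set
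$$b=\frac{4dL}{\gamma p},\qquad \Lambda=\log b,\qquad \eta=\frac{\gamma}{24L\rho},\qquad K=\Big\lceil\frac{13\Lambda}{\eta\gamma}\Big\rceil,$$
$$J=\lceil A\Lambda\rceil,\qquad s=\frac r{\sqrt J},\qquad \omega=\frac{\gamma s^2}{100},\qquad r_0=\sqrt{\frac{\omega}{4L}}.$$

By [18, Theorem 4.1], $e^{-t}$ can be approximated on $[0,T]$ within $\varepsilon$ by a polynomial of degree $\mathcal O(\sqrt{\max\{T,\log\varepsilon^{-1}\}\log\varepsilon^{-1}})$. Hence there is a polynomial $P$ of degree $\mathcal O(\Lambda\sqrt{L/\gamma})$ with
$$|P(t)-e^{-t/2}|\le b^{-A}\quad\text{on }[-9\Lambda,\eta KL].\tag{3.2}$$

If Hessian–vector products are available, a *curvature sample at $y$* is $H=\nabla^2\varphi(y',\xi)$, where $\xi$ is fresh and $y'$ is uniform in $y+B_{r_0/2}$. Lemma 4.1 gives a substitute that uses gradients only. The matrices below are never formed; they are only applied to vectors.

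> **Algorithm 1** (escape with a learned covariance).
> Set $S_0=0$. For $k=0,\dots,K-1$:
> 1. Draw standard Gaussian vectors $Z_0,\dots,Z_J$. Compute $z_i=P(S_k)Z_i$ and $N^2=J^{-1}\sum_{i=1}^J\|z_i\|^2$. Let $u$ be the projection of $sz_0/N$ onto $B_{r/4}$, with $u=0$ if $N=0$.
> 2. Estimate $\varphi(u)-\varphi(0)$ and $\varphi(-u)-\varphi(0)$ from $1+\lceil A\Lambda\sigma^2r^2/\omega^2\rceil$ fresh samples. If an estimate is at most $-3\omega/4$, return the corresponding point.
> 3. Draw $t$ uniformly from $[0,1]$ and a curvature sample $H_{k+1}$ at $\sqrt t\,u$. Set $S_{k+1}=S_k+\eta H_{k+1}$.
>
> If no point was returned, return "none".

**Theorem 3.1.** *Under (3.1), Algorithm 1 uses*
$$\mathcal O\left(\Lambda^4\left[\Big(\frac{L\rho}{\gamma^2}\Big)^2\sqrt{\frac L\gamma}+\frac{L\rho}{\gamma^2}\cdot\frac{\sigma^2}{\gamma^2r^2}\right]\right)$$
*values and gradients of sample functions. With probability at least $1-p$:*

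*(a) any returned point $u$ satisfies $\varphi(u)\le\varphi(0)-\omega/2$, where $\omega\ge\gamma r^2/(C\Lambda)$;*

*(b) if (2.3) holds for some density matrix, then a point is returned.*

For deterministic $\varphi$ the cost is $\mathcal O((L/\gamma)^{9/2}\Lambda^4)$, independently of $r$. When $L/\gamma$ is bounded, the decrease per query is optimal up to logarithms, as the next result shows.

**Proposition 3.2.** *Let $d\ge2$ and $\sqrt{100\log d/d}\le r\le1$. There is a random $C^\infty$ function $\varphi$ on $\mathbb R^d$, with $\varphi(0)=0$ and $\|\nabla^2\varphi\|\le C$, for which every point of $B_1$ is an $(r,2)$-saddle and the following holds. For any randomized algorithm that queries points $x_1,x_2,\dots\in B_1$ and receives all derivatives there, with probability at least $1-1/d$ we have $\varphi(x_k)\ge-Ckr^2$ for all $k$.*

At the smallest allowed $r$, this function has $\lambda_{\min}(\nabla^2\varphi)\le-2$ throughout $B_1$, yet a constant decrease takes $\Omega(d/\log d)$ queries. So $X_*$ in (2.3) cannot be allowed to depend on $u$.

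### 3.2. The algorithm for a Lipschitz continuous function

The next algorithm treats $\Phi=f+\Psi$, where $\Psi$ is deterministic and the pullbacks of $\tilde f(\cdot,\xi)+\Psi$ satisfy (3.1) on $B_1$. For a small $p'$, fixed in Lemma 4.3, put
$$a=\frac{\epsilon^2}{A(1+L_f+\tilde L)^2\log(1/p')},\qquad \tau=\min\Big\{\frac\epsilon{2L},\frac a\alpha\Big\}.$$
To *initialize at $x$* means to set $w=x$ and let $\delta$ be the mean of $\lceil1/a\rceil$ fresh gradients $\nabla\tilde f(x,\xi)$.

> **Algorithm 2** (momentum descent with escapes).
> Initialize at $x=x_0$, and repeat:
> 1. Set $G=\mathcal P_x\delta+\operatorname{grad}\Psi(x)$.
> 2. If $\|G\|>3\epsilon/4$, set $x\leftarrow\mathcal R_x(-\tau G/\|G\|)$. If now $\|x-w\|\ge a$, draw $\xi$, set $\delta\leftarrow\nabla\tilde f(x,\xi)+(1-a)(\delta-\nabla\tilde f(w,\xi))$, and set $w\leftarrow x$.
> 3. If instead $\|G\|\le3\epsilon/4$, run Algorithm 1 on $\Phi\circ\mathcal R_x$ with failure probability $p'$. If it returns $u$, set $x\leftarrow\mathcal R_x(u)$ and initialize at $x$. Otherwise output $x$.

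**Theorem 3.3.** *Let Assumption 1 hold, let $h$ be convex and $\ell_h$-Lipschitz, and let $\epsilon,r,\gamma\in(0,1]$. Run Algorithm 2 on $F_\mu$ with $\mu=\epsilon/\ell_h$. With probability at least $1-p$, it outputs an $\epsilon$-stationary point of (1.1) that is not an $(r,\gamma)$-saddle of $F_\mu$, after*
$$\tilde{\mathcal O}\big(\epsilon^{-3}+\epsilon^{-5/2}\gamma^{-11/2}r^{-4}\big)$$
*oracle calls. The constant depends only on $\alpha,\beta,\ell_h$, the constants in Assumption 1, and the diameters of $f(\mathcal M)$ and $c(\mathcal M)$.*

In sparse PCA, $r$ and $\gamma$ can be kept fixed as $\epsilon\to0$.

**Example 3.4.** Let $\mathcal M$ be the unit sphere with $\mathcal R_x(u)=(x+u)/\|x+u\|$, and let $c(x)=x$, $h=\lambda\|\cdot\|_1$ and $f\in C^2$. Suppose that at $\bar x$ the Riemannian Hessian of $f+\lambda\langle\operatorname{sign}\bar x,\cdot\rangle$ is negative along a unit tangent vector $\bar v$ supported on $I=\operatorname{supp}\bar x$. Then there are $r,\gamma>0$ such that, for all small $\mu$, every $x$ in a fixed neighborhood of $\bar x$ is an $(r,\gamma)$-saddle of $F_\mu$.

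To see this, take a unit $v\in T_x\mathcal M$ near $\bar v$ and supported on $I$. By continuity, $f$ and the coordinates in $I$ contribute curvature at most $-\gamma$ along $v$ on a small ball.

A coordinate $i\notin I$ contributes $\vartheta(y_i)$, where $\vartheta$ is the Huber function and $y_i=(x_i+u_i)/\sqrt{1+\|u\|^2}$. Since $0\le\vartheta''(y)y^2\le\vartheta'(y)y$, its second derivative along $v$ is at most
$$\vartheta'(y_i)y_i\left(\frac{4\langle u,v\rangle^2}{(1+\|u\|^2)^2}-\frac1{1+\|u\|^2}\right).$$
This is nonpositive for $\|u\|\le1/2$. Strict complementarity was not used.

### 3.3. The algorithm for an indicator function

Now let $h$ be the indicator of a nonempty closed convex set $\mathcal C$.

**Proposition 3.5.** *If (1.2) holds at every $x\in\mathcal M$, then $c(\mathcal M)\subset\mathcal C$.*

*Proof.* The $C^1$ function $g$ attains its maximum on $\mathcal M$. There $\operatorname{grad}g=0$, so (1.2) gives $\max g=0$. ∎

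Thus Theorem 3.4 of [9] covers only redundant constraints. We use the following hypothesis instead.

**Assumption 2** (second-order error bound). There are $\zeta>0$, $\theta\ge1$ and $r,\gamma\in(0,1]$ such that every $x\in\mathcal M$ satisfies (1.2) or is an $(r,\gamma)$-saddle of $g$.

**Proposition 3.6.** *Let Assumption 1 hold, and let $\mathcal M$, $c$ and $\mathcal C$ be semialgebraic. Then Assumption 2 holds if and only if every infeasible critical point $\bar x$ of $g$ is an $(r_{\bar x},\gamma_{\bar x})$-saddle for some $r_{\bar x},\gamma_{\bar x}>0$.*

**Example 3.7** (factored semidefinite constraints, cf. [3]). Let $\mathcal M$ be the unit Frobenius sphere of matrices with at least $m+2$ columns, with the normalizing retraction. Let $c_i(Y)=\langle Y,A_iY\rangle$ for symmetric $A_i$. Then Assumption 2 holds for every closed convex semialgebraic $\mathcal C$ that meets $c(\mathcal M)$.

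Indeed, let $Y$ be infeasible, and put $\hat c=c\circ\mathcal R_Y$ and $z(u)=\hat c(u)-\operatorname{proj}_{\mathcal C}\hat c(u)$. Let $v$ be a unit bottom eigenvector of $\sum_iz_i(0)A_i$. Comparison with a feasible point shows that its eigenvalue is at most $\langle z(0),c(Y)\rangle-\|z(0)\|^2$.

Choose a unit vector $w$ orthogonal to $Y^\top v$ and to every $Y^\top A_iv$, and put $V=vw^\top$. Then $\hat c_i(tV)=(c_i(Y)+t^2v^\top A_iv)/(1+t^2)$. The curvature of $g\circ\mathcal R_Y$ along $V$ is almost everywhere at most
$$\|D\hat c(u)V\|^2+\langle z(u),D^2\hat c(u)[V,V]\rangle.$$
This bound is continuous in $u$ and is at most $-2\|z(0)\|^2$ at $u=0$. Proposition 3.6 therefore applies.

Let $L_g\ge1$ bound both $\|\operatorname{grad}g\|$ and the constant in (2.1) for $g$. Put $\Delta_f=\max_{\mathcal M}f-\min_{\mathcal M}f$. Fix $\mu_0\in(0,1]$ with $\mu_0\Delta_f<\gamma r^2/4$ and $\mu_0(L_f+1)\le\zeta$.

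> **Algorithm 3** (constrained problem, arbitrary start).
> 1. Run Algorithm 2 on $\Phi=g$, with no stochastic part and with tolerance $\epsilon_1=\min\{1,\zeta(\gamma r^2/2)^{\theta/2}\}$.
> 2. Repeat $x\leftarrow\mathcal R_x(-\operatorname{grad}g(x)/L_g)$ until $g(x)\le\epsilon^2/4$.
> 3. From this point, run Algorithm 2 on $F_\mu$ with $\mu=\mu_0\epsilon^{\min\{\theta,2\}}$. Output $x$ as soon as $\|G\|\le3\epsilon/4$.

**Theorem 3.8.** *Let Assumptions 1 and 2 hold, and let $\epsilon\in(0,1]$. From any $x_0\in\mathcal M$, with probability at least $1-p$, Algorithm 3 outputs an $\epsilon$-stationary point of (1.1). It uses $\tilde{\mathcal O}(\epsilon^{-3})$ stochastic gradients and*
$$\tilde{\mathcal O}\big(\epsilon^{-\max\{\min\{\theta,2\}+2,\ 2\theta-2\}}\big)$$
*evaluations of $g$ and its gradient. The constants depend only on $\alpha,\beta,L_g,\Delta_f,g(x_0)$ and the constants in the two assumptions.*

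The last exponent equals that of [9, 15] for $\theta\le2$ and is smaller for $\theta>2$. Steps 2 and 3 are a conventional warm-started penalty method; see [11] for a related analysis. The new ingredient is Step 1, whose cost does not depend on $\epsilon$.

## 4. Proof of main results

### 4.1. Common lemmas

The first lemma adapts the quantitative differentiation argument of Dorronsoro [10].

**Lemma 4.1.** *Assume (3.1), and let $\iota\in(0,1)$. There is a centered probability measure $\nu$ on $B_{r_0}$ with the following properties, where $\bar\varphi=\varphi*\nu$.*

*(i) On $B_{r/2}$ we have $|\bar\varphi-\varphi|\le Lr_0^2/2$, and $\nabla^2\bar\varphi$ is $(4dL/r_0)$-Lipschitz.*

*(ii) For each $y\in B_{r/2}$ one can draw a map $\hat H$, each evaluation of which costs two sample gradients. It has an associated symmetric matrix $H$ such that $-\rho I\preceq H\preceq LI$ and $\mathbb EH=\nabla^2\bar\varphi(y)$. With probability at least $1-\iota$,*
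$$\|\hat H(z)-Hz\|\le\iota L\|z\|\quad\text{for all }z.\tag{4.1}$$

*Proof.* Let $\chi$ be a smooth even probability density supported in $B_1$, and let $\chi_\ell$ be its rescaling to $B_\ell$. Draw $\xi$, a uniform point $y'\in y+B_{r_0/2}$, and $\ell=2^{-j-2}r_0$ with $j$ uniform in $\{1,\dots,M\}$. With $\psi=\nabla\varphi(\cdot,\xi)$, put
$$H=D(\psi*\chi_\ell)(y'),\qquad \hat H(z)=\frac{\|z\|}\ell\Big[\psi\Big(y'+\frac{\ell z}{\|z\|}\Big)-\psi(y')\Big],\qquad \hat H(0)=0.$$
Let $\nu$ be the law of $y'-y+\ell v$, where $v\sim\chi$ is independent. The claims about $H$ and $\mathbb EH$ follow at once.

The first bound in (i) holds because $\nu$ is centered. The second holds because translating the uniform density on $B_{r_0/2}$ by a vector $v$ changes it by at most $4d\|v\|/r_0$ in $L^1$.

For (4.1), normalize so that $L=r_0=1$, $y=0$ and $\psi(0)=0$. Multiply $\psi$ by a cutoff that equals $1$ on $B_{3/4}$ and is supported in $B_1$. This changes neither $H$ nor $\hat H$, and it gives $\|D\psi\|_{L^2}\le C_d$, where $C_d$ depends only on $d$.

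Fix a unit vector $e$. As a function of $y'$, the difference $\hat H(e)-He$ is obtained from $\psi$ by the Fourier multiplier
$$m_\ell(k)=\frac{\exp(i\ell\langle k,e\rangle)-1}\ell-i\langle k,e\rangle\hat\chi(\ell k).$$
It satisfies $|m_\ell(k)|\le C_d\|k\|\min\{\ell\|k\|,(\ell\|k\|)^{-1}\}$. Summing over dyadic $\ell$ gives $\sum_\ell|m_\ell(k)|^2\le C_d\|k\|^2$. By Plancherel's theorem, $\mathbb E\|\hat H(e)-He\|^2\le C_d/M$.

The map $e\mapsto\hat H(e)-He$ is $2$-Lipschitz on the unit sphere. Markov's inequality on an $\iota/4$-net now proves (4.1), provided that $M$ is large in terms of $d$ and $\iota$. ∎

We use $H$ as the curvature sample and compute with $\hat H$. The sample is called *accurate* if (4.1) holds. The value of $\iota$ affects only the difference length $\ell$, and not the number of oracle calls. That length can be extremely small, so the gradient-only version assumes exact arithmetic. With Hessian–vector products, the lemma holds with $\ell=\iota=0$.

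**Lemma 4.2.** *Let $U,U_1,\dots,U_J$ be independent copies of a centered Gaussian vector with $\mathbb E\|U\|^2=1$. Then*
$$\mathbb E\|U\|^4\le3,\qquad \mathbb P(\|U\|^2>t)\le2e^{-t/4},\qquad \mathbb P\Big(\frac1J\sum_i\|U_i\|^2\notin[\tfrac12,2]\Big)\le2e^{-J/16}.$$

*Proof.* The variable $\|U\|^2$ is a convex combination of independent $\chi^2_1$ variables. Jensen's inequality gives the first bound and $\mathbb Ee^{\|U\|^2/4}\le\sqrt2$, which implies the second.

By [14, Lemma 1], a convex combination with weights at most $1/J$ lies in $[1-2\sqrt{t/J},\,1+2\sqrt{t/J}+2t/J]$ with probability at least $1-2e^{-t}$. Take $t=J/16$. ∎

### 4.2. Proofs for Section 3.1

*Proof of Theorem 3.1.* Each of the $K$ rounds uses at most $(J+1)K\deg P$ products with curvature samples. Adding the cost of the estimates gives the stated count.

For the analysis, let the algorithm run all $K$ rounds even if it has returned a point. By Hoeffding's inequality, all $2K$ estimates are within $\omega/4$ of their means, except with probability $1/b$. This proves (a).

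Put
$$D(u)=\varphi(u)+\varphi(-u)-2\varphi(0),$$
and call a round *successful* if $D(u)\le-2\omega$. When the estimates are within $\omega/4$, a successful round returns a point. For (b), it therefore suffices to show that under (2.3) some round is successful with probability at least $1-3/b$.

Choose $\iota\le1/(Kb)$ so small that, when all curvature samples are accurate, Horner's rule computes $P(S_k)Z$ with error at most $b^{-A}\|Z\|$. This is possible because $P$ is fixed and $\|S_k\|\le\eta KL$.

Write $W_k=e^{-S_k}$. Call round $k$ *regular* if $H_1,\dots,H_k$ are accurate and $b^{-1}\le\operatorname{tr}W_k\le b^9$. In a regular round the spectrum of $S_k$ lies in the interval of (3.2), so
$$\|z_i-W_k^{1/2}Z_i\|\le2b^{-A}\|Z_i\|.\tag{4.2}$$

Call a number *negligible* if it is at most $b^{-A/C}$. The quantities $d$, $L/\gamma$, $J$, $r/r_0$ and $1/(\eta\gamma)$ are all at most $Ab^C$. For large $A$, multiplying by fixed powers of them preserves negligibility.

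**Step 1: the sampled curvature measures the change in value.** Condition on the history before a regular round $k$. Put
$$X=\frac{W_k}{\operatorname{tr}W_k},\qquad \bar s^2=\frac{s^2\operatorname{tr}W_k}{N^2}.$$
By (4.2) and Lemma 4.2, $\bar s^2\in[s^2/4,4s^2]$ except with negligible probability. Condition also on values of $Z_1,\dots,Z_J$ for which this holds.

The vector $U=sW_k^{1/2}Z_0/N$ is then exactly $\mathcal N(0,\bar s^2X)$. By the same two bounds, except with negligible probability,
$$\|U\|\le r/4\quad\text{and}\quad\|u-U\|/r\ \text{ is negligible}.\tag{4.3}$$

Let $\psi$ be $\bar\varphi-\bar\varphi(0)-\langle\nabla\bar\varphi(0),\cdot\rangle$ multiplied by a smooth radial cutoff that equals $1$ on $B_{r/4}$ and is supported inside $B_{r/2}$. Then $\psi\in C^2(\mathbb R^d)$, $|\psi|\le CLr^2$ and $\|\nabla^2\psi\|\le CL$. The heat equation gives
$$\frac d{dt}\mathbb E\psi(\sqrt t\,U)=\frac{\bar s^2}2\,\mathbb E\langle X,\nabla^2\psi(\sqrt t\,U)\rangle.$$
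Integrating over $[0,1]$, and taking $t$ uniform on the right, we obtain
$$\mathbb E[\psi(U)+\psi(-U)]=\bar s^2\,\mathbb E\langle X,\nabla^2\psi(\sqrt t\,U)\rangle.\tag{4.4}$$

By (4.3) and Lemma 4.1(i), replacing $U$ by $u$ changes each side of (4.4) by a negligible multiple of $Lr^2$. Since $u\in B_{r/4}$, the right side then equals $\bar s^2\,\mathbb E\langle X,H_{k+1}\rangle$. The left side is within $2Lr_0^2=\omega/2$ of $\mathbb ED(u)$. Hence
$$\bar s^2\,\mathbb E\langle X,H_{k+1}\rangle\ge\mathbb ED(u)-\omega.$$

Let $q$ be the conditional probability that the round is successful. We always have $D(u)\ge-\rho\|u\|^2$. Also $\mathbb E\|u\|^4\le4\bar s^4$, by (4.3) and Lemma 4.2. The Cauchy–Schwarz inequality gives $\mathbb ED(u)\ge-2\omega-2\rho\bar s^2\sqrt q$. Since $3\omega/\bar s^2\le\gamma/8$,
$$\mathbb E\langle X,H_{k+1}\rangle\ge-\gamma/8-2\rho\sqrt q.\tag{4.5}$$

**Step 2: without success, the trace grows slowly.** A symmetric matrix with spectrum in $[-\rho,L]$ satisfies
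$$H^2\preceq(L-\rho)H+L\rho I.\tag{4.6}$$
As $\eta L\le1/24$, it follows that
$$e^{-\eta H}\preceq I-\eta H+\eta^2H^2\preceq(1+\eta^2L\rho)I-\eta'H,$$
where $\eta'=\eta-\eta^2(L-\rho)\in[0,\eta]$.

Let $Q=\operatorname{tr}W_{k+1}/\operatorname{tr}W_k$, which always lies in $[1/2,2]$. The Golden–Thompson inequality $\operatorname{tr}e^{B+B'}\le\operatorname{tr}(e^Be^{B'})$ gives $Q\le\langle X,e^{-\eta H_{k+1}}\rangle$. With (4.5),
$$\begin{aligned}\mathbb E[Q\,\mathbf 1_{\text{no success}}]&\le1+\eta^2L\rho+\eta\gamma/8+2\eta\rho\sqrt q-q/2\\&\le1+\eta\gamma/8+3\eta^2L\rho=1+\eta\gamma/4.\end{aligned}$$
The second inequality uses $2\eta\rho\sqrt q-q/2\le2\eta^2\rho^2$.

Averaging over $Z_1,\dots,Z_J$ adds a negligible amount, so the expectation given the history is at most $e^{\eta\gamma/2}$. Thus the process
$$e^{-\eta\gamma k/2}\operatorname{tr}W_k\cdot\mathbf 1\{\text{no success before round }k\},$$
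stopped at the first irregular round, is a nonnegative supermartingale with initial value $d$. By the maximal inequality, it stays below $b^2$ except with probability $d/b^2\le1/b$.

**Step 3: at a saddle, the trace grows quickly.** Let $h_j=\langle X_*,H_j\rangle\in[-\rho,L]$. By (2.3) and Lemma 4.1, its conditional mean is at most $-\gamma$. The scalar case of (4.6) gives
$$\mathbb E[e^{\eta h_j}\mid\text{past}]\le1-\eta\gamma+\eta^2L\rho\le e^{-3\eta\gamma/4}.$$
Moreover, $\lambda_{\min}(S_k)\le\langle X_*,S_k\rangle=\eta\sum_{j\le k}h_j$. The maximal inequality now shows that, except with probability $1/b$,
$$\operatorname{tr}W_k\ge b^{-1}e^{3\eta\gamma k/4}\quad\text{for all }k\le K.\tag{4.7}$$

**Step 4: conclusion.** With probability at least $1-3/b$, all curvature samples are accurate and the bounds of Steps 2 and 3 hold. Suppose that on this event no round is successful.

Since $\eta\gamma K\le14\Lambda$, we have $b^2e^{\eta\gamma k/2}\le b^9$ for $k\le K$. By induction every round is regular, so $\operatorname{tr}W_K\le b^2e^{\eta\gamma K/2}$. Together with (4.7), this gives $\eta\gamma K\le12\Lambda$, which contradicts the choice of $K$.

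The total failure probability is at most $4/b\le p$. ∎

*Proof of Proposition 3.2.* We adapt the chain construction of [4]. Choose nonnegative smooth functions $\psi_1,\psi_2$, bounded together with their first two derivatives, such that:

- $\psi_1$ vanishes on $[-\frac12,\frac12]$, is convex on $[-3,3]$, and is at least $1$ outside $(-1,1)$;
- $\psi_2(t)=t^2$ on $[-3,3]$.

Let $T=\lceil r^{-2}\rceil\le d/2$, and let $v_1,\dots,v_T$ be a uniformly random orthonormal family. With $y_j=\langle v_j,x\rangle/r$, set
$$\varphi(x)=-r^2\Big(\psi_2(y_1)+\sum_{j=2}^T\psi_1(y_{j-1})\psi_2(y_j)\Big).$$
In the directions $v_j$ the Hessian is tridiagonal with bounded entries, so its norm is at most $C$.

For $x\in B_1$, let $j$ be the first index with $|y_j|\le2$. It exists because $\sum_jy_j^2\le T$. Throughout $x+B_r$ we have $|y_j|\le3$, and $|y_{j-1}|\ge1$ if $j>1$. The $j$th term therefore contributes curvature at most $-2$ along $v_j$, and the next term contributes a nonpositive amount. So $x$ is an $(r,2)$-saddle.

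Consider the modified run in which query $k$ is answered using only the first $k$ terms of $\varphi$. Then $x_k$ depends only on $v_1,\dots,v_{k-1}$ and the algorithm's randomness. For $j\ge k$, concentration on the sphere gives
$$\mathbb P(|\langle v_j,x_k\rangle|\ge r/2)\le2e^{-dr^2/16}\le2d^{-6}.$$
With probability at least $1-1/d$, none of these events occurs for $k\le j\le T$. The omitted terms then vanish near each $x_k$, so the true and modified runs coincide. Each term is at least $-Cr^2$, which proves the claim. ∎

### 4.3. Proofs for Section 3.2

**Lemma 4.3.** *In the setting of Algorithm 2, let $\epsilon\le1$ and $\Delta\ge\Phi(x_0)-\min\Phi$. There is a choice of $p'$ with $\log(1/p')=\tilde{\mathcal O}(1)$ for which the following hold with probability at least $1-p$.*

*(i) Every move decreases $\Phi$, and $\|G\|\le3\epsilon/4$ implies $\|\operatorname{grad}\Phi(x)\|\le\epsilon$.*

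*(ii) The algorithm stops after at most $4\Delta/(\tau\epsilon)$ gradient steps, $4\alpha\Delta/(a\epsilon)$ momentum updates and $1+2\Delta/\omega$ calls of Algorithm 1.*

*(iii) The output is not an $(r,\gamma)$-saddle of $\Phi$.*

*Proof.* Let $e_j=\delta-\nabla f(w)$ after the $j$th update following an initialization. A gradient step moves $x$ by at most $\alpha\tau\le a$, so consecutive values of $w$ are within $2a$. Hence $e_j=(1-a)e_{j-1}+m_j$, where $m_j$ is a martingale difference with $\|m_j\|\le2aL_f+4a\tilde L$.

Unroll this recursion, and write $e_0$ as a sum over its batch. Then $e_j$ is a sum of martingale differences whose squared norm bounds add up to at most $V=20a(L_f+\tilde L)^2$. Pinelis' inequality [16] gives $\mathbb P(\|e_j\|\ge t)\le2e^{-t^2/(2V)}$. So $\|e_j\|\le\epsilon/8$ except with probability $p'$. Since $\|x-w\|\le a$ when $G$ is formed, this implies
$$\|G-\operatorname{grad}\Phi(x)\|\le\epsilon/4.\tag{4.8}$$

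Under (4.8), a gradient step changes $\Phi$ by at most
$$-\tau(\|G\|-\epsilon/4)+L\tau^2/2\le-\tau\epsilon/4.$$
If a call of Algorithm 1 does not fail, Theorem 3.1 shows that it either decreases $\Phi$ by $\omega/2$ or correctly certifies that $x$ is not an $(r,\gamma)$-saddle. Each momentum update requires gradient steps of total length at least $a$. These facts give (i)–(iii), as long as no failure occurs.

In that case there are at most $I=\lceil1+4\Delta/(\tau\epsilon)+2\Delta/\omega\rceil$ iterations. A union bound over initializations, updates and calls bounds the failure probability by $2(I+1)^2p'$. The number $I$ is at most a polynomial in the data times $\log(1/p')$. So a choice of $p'$ with $\log(1/p')=\tilde{\mathcal O}(1)$ makes this probability at most $p$. ∎

*Proof of Theorem 3.3.* By (2.1), the Jacobian of $c\circ\mathcal R_x$ is $L_1$-Lipschitz on $B_1$, where $L_1=\alpha^2L_{\nabla c}+\beta L_c$. The function $h_\mu$ is convex and $\ell_h$-Lipschitz, with $\mu^{-1}$-Lipschitz gradient. So the Hessian of $h_\mu\circ c\circ\mathcal R_x$ lies between $-\ell_hL_1I$ and $(\ell_hL_1+\alpha^2L_c^2/\mu)I$.

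Thus (3.1) holds with $\rho=\mathcal O(1)$, $L=\mathcal O(\epsilon^{-1})$ and $\sigma=2\alpha L_f$. Also $\Delta=\mathcal O(1)$.

By Lemma 4.3, the gradient steps and momentum updates cost $\tilde{\mathcal O}(\epsilon^{-3})$, and there are $\tilde{\mathcal O}(\gamma^{-1}r^{-2})$ calls of Algorithm 1. By Theorem 3.1, each call, together with one initialization, costs
$$\tilde{\mathcal O}(\epsilon^{-5/2}\gamma^{-9/2}+\epsilon^{-1}\gamma^{-4}r^{-2}+\epsilon^{-2}).$$
This gives the stated bound.

The output is not an $(r,\gamma)$-saddle and has $\|\operatorname{grad}F_\mu(x)\|\le\epsilon$. Take $y=\operatorname{prox}_{\mu h}c(x)$ and $z=\nabla h_\mu(c(x))$. By (2.2), $z\in\partial h(y)$ and $\|c(x)-y\|\le\mu\ell_h=\epsilon$. ∎

### 4.4. Proofs for Section 3.3

*Proof of Proposition 3.6.* An infeasible critical point violates (1.2), which proves necessity.

For sufficiency, let $\bar x$ be an infeasible critical point, with density matrix $X_*$. For $x$ near $\bar x$ and small $u$, the chart change $\Theta=\mathcal R_{\bar x}^{-1}\circ\mathcal R_x$ has bounded second derivative, and $D\Theta(u)$ is arbitrarily close to a linear isometry $Q_x$. Almost everywhere,
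$$\nabla^2(g\circ\mathcal R_x)=D\Theta^\top\,\nabla^2(g\circ\mathcal R_{\bar x})(\Theta)\,D\Theta+\langle\nabla(g\circ\mathcal R_{\bar x})(\Theta),D^2\Theta\rangle.$$
The last term is arbitrarily small because $\bar x$ is critical. Using the density matrix $Q_x^\top X_*Q_x$, we see that all points in an open ball around $\bar x$ are saddles with common parameters.

A $C^1$ semialgebraic function has finitely many critical values, so the set of infeasible critical points is compact. Cover it by finitely many such balls, and take the smallest $r$ and $\gamma$.

The rest of $\mathcal M$ is compact and semialgebraic. On it, every zero of $\|\operatorname{grad}g\|$ is a zero of $\operatorname{dist}(c(\cdot),\mathcal C)$. For continuous semialgebraic functions in this situation, the Łojasiewicz inequality [2, Corollary 2.6.7] bounds a power of the second by a multiple of the first. This is (1.2). ∎

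**Lemma 4.4.** *If $x$ is an $(r,\gamma)$-saddle of $g$, then $g(x)\ge\gamma r^2/2$. Hence, under Assumption 2, (1.2) holds wherever $g<\gamma r^2/2$.*

*Proof.* Let $\varphi_t\ge0$ be a mollification of $g\circ\mathcal R_x$ at radius $t<r$, and let $0<\gamma'<\gamma$. On $B_{r-t}$, the function $\psi=\varphi_t+\gamma'\|\cdot\|^2/2$ satisfies $\langle X_*,\nabla^2\psi\rangle<0$. It therefore has no interior minimum, and
$$\varphi_t(0)=\psi(0)\ge\min_{\partial B_{r-t}}\psi\ge\gamma'(r-t)^2/2.$$
Let $t\to0$ and $\gamma'\to\gamma$. ∎

*Proof of Theorem 3.8.* Apply Lemma 4.3 to Steps 1 and 3, each with failure probability $p/2$.

In Step 1 we have $\rho=L=L_g$, $\sigma=0$ and $\Delta=g(x_0)$. No samples are used, and the cost is $\tilde{\mathcal O}(1)$, independently of $\epsilon$. The output is not an $(r,\gamma)$-saddle, so it satisfies (1.2). Since $\|\operatorname{grad}g\|\le\epsilon_1$ there, it has $g\le\gamma r^2/4$.

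In Step 2, $g$ decreases, so (1.2) remains valid by Lemma 4.4. Each step reduces $g$ by at least
$$\frac{\|\operatorname{grad}g\|^2}{2L_g}\ge\frac{\zeta^2(2g)^\theta}{2L_g}.$$
Halving $g$ from level $t$ therefore takes $\mathcal O(t^{1-\theta})$ steps. Summing over levels gives $\mathcal O(\epsilon^{2-2\theta}+\log(1/\epsilon))$ steps.

Step 3 starts with $g\le\min\{\epsilon^2,\gamma r^2\}/4$. Its initial gap is at most $\Delta_f+\epsilon^2/(4\mu)=\mathcal O(1)$, and $L=\mathcal O(1/\mu)$. By Lemma 4.3, it takes $\tilde{\mathcal O}(\epsilon^{-2}\mu^{-1}+\epsilon^{-3})$ gradient steps and uses $\tilde{\mathcal O}(\epsilon^{-3})$ stochastic gradients. This proves both counts.

The output has $\|\operatorname{grad}F_\mu(x)\|\le\epsilon$, and it remains to check feasibility. Since $F_\mu$ has not increased during Step 3,
$$g(x)\le\min\{\epsilon^2,\gamma r^2\}/4+\mu\Delta_f.$$

If $\theta\ge2$, the right side is at most $\epsilon^2/2$.

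If $\theta<2$, the right side is less than $\gamma r^2/2$, so Lemma 4.4 gives
$$\zeta\operatorname{dist}^\theta(c(x),\mathcal C)\le\|\operatorname{grad}g(x)\|\le\mu(\epsilon+L_f)\le\zeta\epsilon^\theta.$$

In both cases $\operatorname{dist}(c(x),\mathcal C)\le\epsilon$. Definition 2.1 then holds with $y=\operatorname{proj}_{\mathcal C}c(x)$ and $z=(c(x)-y)/\mu$. ∎

## 5. Conclusion

A Lipschitz gradient suffices to leave a saddle at a cost polylogarithmic in the dimension, provided that the negative curvature persists on a ball. Pointwise negative curvature does not suffice. This gives stochastic smoothing on compact manifolds a second-order guarantee. It also gives the constrained problem a guarantee from any start, under a hypothesis that nontrivial constraints can satisfy.

Three questions remain open. We do not know the optimal power of $L/\gamma$, and we do not expect it to be $9/2$. Our escape routine stores its curvature samples and is not single-loop. Finally, its analysis needs samplewise smoothness, and we do not know whether mean-square smoothness is enough.
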